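# Hiding a Plan in Its Timing: The Sample Complexity of Identifying Task Decompositions under Reactive Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

A language-conditioned robot can be adapted to a new task by using a few unsegmented demonstrations to choose among proposed subtask sequences. We ask how many demonstrations identify the right sequence when the demonstrator's switching times may depend, in the worst possible way, on its own past action noise. Our model has known Gaussian skills of equal signal-to-noise ratio $I$, arbitrary dynamics, and horizon $H$. For fixed candidates and fixed $I$, separated non-obtuse skills, and subtasks of bounded duration (with a large enough bound) separated by pauses, the answer as $H\to\infty$ is

$$\exp\Big((d+o(1))\frac{\log^2H}{2I}\Big).$$

Here $d$ is the largest length up to which two candidates have the same set of subsequences. Even ordering two subtasks therefore takes superpolynomially many demonstrations, at every positive noise level. Polynomially many suffice if the timing is arbitrary but fixed in advance.

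We also treat long plans in which every skill recurs regularly. With pauses and a near-linear horizon, $n$ demonstrations can conceal all but logarithmically many final subtasks. Without pauses, distinguishing such plans with a common beginning and end can require a number of demonstrations exponential in the noise variance.

| Timing of the demonstrations | Demonstrations needed to order two subtasks |
|---|---|
| Subtask starts are marked | $O(1)$ |
| Unmarked, arbitrary, fixed before each episode | $H^{O(1)}$ |
| Unmarked, may react to past actions | $\exp\big((1+o(1))\log^2H/(2I)\big)$ |

*Table 1: Overview in the setting of Theorem 1, with $I$ fixed.*

## 1 Introduction

Decomposing a task into familiar steps offers a way to learn it from very little data. Suppose that a robot can already wipe, rinse and stack. To learn a dishwashing routine, it seems to need only the order of those steps, and a few demonstrations should be enough to show it.

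Policy Adaptation via Language Optimization (PALO) [1] builds on this idea. A vision-language model (VLM) proposes subtask sequences. Each is aligned to the demonstrations, and the best fit is executed by a frozen policy on the robot's own clock. The demonstrator's timing is discarded, so the selected sequence is all that the demonstrations contribute.

As [1] observes, subtask durations vary with the randomness of the policy. A person may keep wiping because the last stroke was weak. Timing of this kind is correlated with the noise that one hopes to average away. Do the demonstrations still determine the plan, and how many are needed?

In this work, we answer this question for worst-case reactive timing. For short subtasks separated by pauses, we find the leading term of the logarithm of the sample complexity, for every fixed candidate set and every environment (Theorem 1). It is governed by Simon's congruence, the equivalence of words that have the same short subsequences. We then show that exponentially large families of long plans can produce almost identical demonstrations (Theorem 2). At high noise this happens even without pauses.

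The main idea is that reacting to noise lets a demonstrator control how visible a subtask is. It can perform the subtask exactly once, with overwhelming probability, while the recording is distributed as a mixture whose dominant component is pure idle noise. By varying the mixture weight, demonstrators with different plans can present the same picture to an observer. They are exposed only by actions so extreme that no pause could plausibly have produced them. Our matching selector is built from these rare actions.

## 2 Related Work

Our question connects hierarchical imitation, latent-state estimation and feedback communication.

**Learning from unsegmented demonstrations.** Options terminate in response to what happens during execution [2], and many methods infer their boundaries from data [3, 4, 5]. Existing guarantees include convergence of EM in a parametric options model [6] and imitation of the trajectory law by log-loss cloning [7]. The analysis of PALO [1] concerns action error on expert trajectories. We study whether the decomposition itself can be recovered when the termination rule is unmodelled.

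**Latent sequences and alignment.** Hidden Markov models are identifiable under mild conditions [8], with costs polynomial in the inverse emission separation in the settings of [9, 10]. Their transitions do not react to emission noise. The closest model with feedback is the recurrent switching system, for which [11] proves identifiability under structural assumptions.

Invariant moments give polynomial rates in multi-reference alignment [12]. Their analogues for time warping are iterated sums [13] and subsequence counts [14], which we use in Proposition 3(i). Trace reconstruction [15] studies recovery from independent deletions. We are not aware of earlier matching bounds for reactive switching.

**Feedback and concealment.** The proof of Theorem 2(b) uses the posterior matching update of Horstein and of Shayevitz and Feder [16, 17]. An informed agent whose activity looks like noise appears in Kyle's trading model [18]. Maintaining a prescribed conditional law for a hidden state is in the spirit of [19], and adjustable visibility resembles a semi-random adversary [20]. The congruence on words is due to Simon [21]. Our proofs use only elementary probability inequalities.

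## 3 Identifying Decompositions under Reactive Switching

### 3.1 Notation

The environment has an arbitrary state space, initial law and transition kernel, with actions in $\mathbb R^{d_A}$ and horizon $H$. There is a library $\mathcal L$ of $L\ge2$ instructions and a pause instruction $0$. Under instruction $y$, the frozen policy draws $a\sim\mathcal N(\pi(s,y),\sigma^2\mathrm{Id})$. For $b\in\mathcal L$, define

$$v_b(s)=\frac{\pi(s,b)-\pi(s,0)}{\sigma},\qquad X_t^b=\Big\langle \frac{a_t-\pi(s_t,0)}{\sigma},\,v_b(s_t)\Big\rangle ,$$

and let $v_0=0$.

A *plan* is a nonempty word $c$ over $\mathcal L$. We write $\mathrm{Sub}_k(c)$ for its set of subsequences, not necessarily contiguous, of length at most $k$. Distances between laws are total variation distances.

### 3.2 Problem Statement

A *switching rule* chooses the instruction $y_t$ before $a_t$ is drawn, using the history and private randomness. It must carry out its plan within $H$ steps, in one of two formats.

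- **Paused, with cap $D$.** After an optional initial pause, the subtasks occur in order. Each lasts between $1$ and $D$ steps and is followed by at least one pause step.
- **Back-to-back.** Consecutive instructions of the plan differ, and the subtasks partition the horizon into nonempty intervals.

The second format is the ordered partition used by PALO. The first corresponds to a decomposition with a neutral instruction between subtasks.

A selector knows $\pi$, $\sigma$ and a candidate set $\mathcal C$, such as the proposals of a VLM. It observes $n$ independent state-action trajectories, without the labels $y_t$. Let $n^*(\mathcal C)$ be the least $n$ for which some selector returns the true plan with probability at least $2/3$, for every $c\in\mathcal C$ and every switching rule for $c$. Our upper bounds use no knowledge of the dynamics. Our lower bounds hold even when the dynamics are known.

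**Assumption 1 (equal strength).** There is $I>0$ with $\|v_b(s)\|^2=I$ for all $s$ and $b\in\mathcal L$.

Given the past and $y_t=y$, the score $X_t^b$ then has law $\mathcal N(\langle v_b,v_y\rangle,I)$.

**Assumption 2 (separation).** There is $\gamma\in(0,1]$ with $0\le\langle v_b(s),v_{b'}(s)\rangle\le(1-\gamma)I$ for all $s$ and distinct $b,b'\in\mathcal L$.

Only the upper bounds use Assumption 2.

### 3.3 Selection from Rare Actions

For $|\mathcal C|\ge2$, define the *depth*

$$d=\max\{k\ge0:\ \mathrm{Sub}_k(c)=\mathrm{Sub}_k(c')\text{ for some distinct }c,c'\in\mathcal C\}.$$

Different orderings of the same distinct subtasks have depth $1$. Repeating one instruction $K-1$ or $K$ times gives depth $K-1$.

Consider the paused format, with plans of length at most $K$. Let $\bar\Phi$ be the standard Gaussian upper tail, and set

$$h'=(K+2)\log(3KD^2),\quad h=\log H+h'/\gamma,\quad p=\bar\Phi(h/\sqrt I),\quad p'=\bar\Phi(h'/\sqrt I).$$

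An *alarm for $b$* is a pair of times $t<t'\le t+D$ with $X^b_t\ge I+h$ and $X^b_{t'}\le-h'$. It is evidence that $b$ was active and then ended.

Let $Z_t^b$ be the unbiased estimate of $\mathbf 1\{y_t=b\}$ from Lemma 4 below. For a word $w$ of length $k+1$, define

$$S_w=\sum_{t_1<t_1'<\dots<t_k<t_k'<t_{k+1}} Z^{w_{k+1}}_{t_{k+1}}\prod_{i=1}^k\mathbf 1\{(t_i,t_i')\text{ is an alarm for }w_i\}.$$

Dynamic programming evaluates this sum in $O((k+1)HD)$ operations.

> **Algorithm 1: Selection from rare actions**
> 1. For each pair of candidates, choose a word $w$ with $|w|\le d+1$ that is a subsequence of exactly one of them.
> 2. Declare $w$ present if the average of $S_w$ over the demonstrations exceeds $\frac12(pp')^{|w|-1}$.
> 3. Return a candidate that agrees with all declarations, if there is one.

### 3.4 Analysis

**Theorem 1.** *Fix $\mathcal L$, $\gamma$, and a set $\mathcal C$ of at least two plans of length at most $K$. There is a constant $D_0=D_0(K)$ with the following property. Let $H\to\infty$ along any sequence of environments and policies satisfying Assumptions 1 and 2, with $H^{-o(1)}\le I=o(\log H)$. In the paused format with $D_0\le D\le H^{o(1)}$,*

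$$\log n^*(\mathcal C)=(d+o(1))\,\frac{\log^2H}{2I}.\tag{1}$$

*For any cap $D\ge D_0$, including no cap, the lower bound in (1) holds and $\log n^*=O(\log^2H/I)$.*

*The lower bound has a stronger form, which needs only Assumption 1. For $1\le k\le K$, all plans of length at most $K$ with a given set $\mathrm{Sub}_k$ have switching rules with cap $D_0$ whose trajectory laws lie within*

$$\exp\big(-(k-o(1))\log^2H/(2I)\big)\tag{2}$$

*of one common law.*

The proof is in Appendix A. For example, suppose the true plan is drawn from a VLM's distribution over the $K!$ orderings of $K$ distinct subtasks. Under the rules in (2), polynomially many demonstrations improve on the VLM's best zero-shot guess by only $o(1)$.

Theorem 1 keeps the plans fixed as the horizon grows. The next result lets them grow too. Call a plan *$W$-rich* if every $W$ consecutive subtasks contain every instruction. For instance, all concatenations of permutations of $\mathcal L$ are $(2L-1)$-rich.

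**Theorem 2.** *Fix $W\ge L$. Under Assumption 1, the following hold in every environment.*

*(a) **Any noise level.** There is $C=C(W,I)$ such that, for every integer $T\ge1$ and every $H\ge CKT^2$, all $W$-rich plans of length $K$ with the same last $CT$ subtasks have paused rules with cap $C$ whose laws lie within $K2^{-T}$ of one common law.*

*(b) **No pauses.** Let $m=4W+2$, $K\ge m$ and $H=4m(K+m-1)+1$. There is $C=C(W)$ with the following property. Consider all $W$-rich plans of length $K$ with distinct consecutive instructions and the same first and last $m$ subtasks. They have back-to-back rules, in which every subtask lasts at most $C$ steps, whose laws lie within $CKe^{-1/(CI)}$ of one common law.*

*If the Gaussian policy in (b) is replaced by any policy whose likelihood ratios between instructions are at most $1+1/(8Lm^4)$, the laws can be made exactly equal.*

The proof is in Appendix B. By part (a), a horizon of $O(K\log^2(nK))$ is enough to hide all but the last $O(\log(nK))$ subtasks from $n$ demonstrations.

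Part (b) uses PALO's own format with bounded durations. Since $I$ is proportional to $\sigma^{-2}$, separating two of these plans takes $e^{\Omega(\sigma^2)}/O(K)$ demonstrations. With sufficiently small bounded likelihood ratios, infinitely many demonstrations do not suffice.

## 4 Ablations

We now remove the sources of difficulty one at a time.

**Proposition 3.** *Under Assumptions 1 and 2, in either format, the following hold with $C=C(L,\gamma)$.*

*(i) **No feedback.** Suppose $y_{1:H}$ is drawn before the episode, from an arbitrary unknown law. If a word of length $k$ occurs as a subsequence a different number of times in two plans, then $(CH(1+1/I)^L)^{2k}$ demonstrations distinguish them.*

*(ii) **Marked starts.** If subtask start times are observed, $C(1+I^{-1}\log 2K)$ demonstrations recover any plan of length $K$, under any switching rule.*

*(iii) **Very low noise.** If $I\ge C\log 2H$, one demonstration recovers the plan.*

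The proofs are standard and appear in Appendix C. In (i), some $k\le d+1$ works for each pair of candidates. Unknown timing alone thus has a cost polynomial in $H$ and $\sigma$ for fixed candidates. The superpolynomial costs above come from its dependence on the noise.

## 5 Discussion

We determined the leading exponent of the number of demonstrations needed to identify a decomposition with short subtasks and reactive timing. With timing fixed in advance, subsequence counts can be estimated at polynomial cost. With reactive timing, the exponent depends only on which subsequences occur, and each letter of a distinguishing word except the last costs one rare action. Recording subtask boundaries, even without their language labels, removes this cost.

**Limitations and Future Work.** The lower bounds use worst-case, history-dependent switching rules and large constants. They do not predict failure in the experiments of [1]. They concern identification of the plan and do not prevent imitation of the demonstrator's trajectory law. We have not determined the leading constant for uncapped durations or proved matching upper bounds for Theorem 2. It would be useful to find weak restrictions on termination rules that restore few-shot identification.

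## References

[1] V. Myers, B. C. Zheng, O. Mees, S. Levine, K. Fang. Policy adaptation via language optimization: Decomposing tasks for few-shot imitation. arXiv:2408.16228, 2024.

[2] R. Sutton, D. Precup, S. Singh. Between MDPs and semi-MDPs. *Artificial Intelligence*, 1999.

[3] K. Shiarlis et al. TACO: Learning task decomposition via temporal alignment for control. ICML, 2018.

[4] T. Kipf et al. CompILE: Compositional imitation learning and execution. ICML, 2019.

[5] D. Li et al. Learning reusable partial-order skills from agent traces. arXiv:2612.17451, 2026.

[6] Z. Zhang, I. Paschalidis. Provable hierarchical imitation learning via EM. AISTATS, 2021.

[7] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? NeurIPS, 2024.

[8] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

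[9] K. Abraham, Z. Naulet, E. Gassiat. Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936, 2021.

[10] T. Pham, D. Le, A. Rinaldo, N. Ho. The statistical geometry of latent recovery in hidden Markov models. arXiv:2611.00680, 2026.

[11] C. Balsells-Rodas, Z. Xiang, X. Sumba, Y. Li. End-to-end identifiable recurrent switching dynamical systems. arXiv:2605.06315, 2026.

[12] A. Perry, J. Weed, A. Bandeira, P. Rigollet, A. Singer. The sample complexity of multi-reference alignment. arXiv:1707.00943, 2017.

[13] J. Diehl, K. Ebrahimi-Fard, N. Tapia. Time-warping invariants of multidimensional time series. arXiv:1906.05823, 2019.

[14] I. Krasikov, Y. Roditty. On a reconstruction problem for sequences. *J. Combin. Theory A*, 1997.

[15] A. Burudgunte, P. Valiant, H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.

[16] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Trans. Inf. Theory*, 1963.

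[17] O. Shayevitz, M. Feder. Optimal feedback communication via posterior matching. *IEEE Trans. Inf. Theory*, 2011.

[18] A. Kyle. Continuous auctions and insider trading. *Econometrica*, 1985.

[19] L. C. G. Rogers, J. Pitman. Markov functions. *Annals of Probability*, 1981.

[20] A. Blum, J. Spencer. Coloring random and semi-random $k$-colorable graphs. *J. Algorithms*, 1995.

[21] I. Simon. Piecewise testable events. *Automata Theory and Formal Languages*, 1975.

## Appendix A: Proof of Theorem 1

We state two lemmas where they are needed and prove them in A.3.

### A.1 Upper Bound

**Lemma 4.** *Under Assumptions 1 and 2, for each $y\in\mathcal L\cup\{0\}$ there is a function $Z_t^y$ of $(s_t,a_t)$ with the following property. Given the past and $y_t$, it has mean $\mathbf 1\{y_t=y\}$ and second moment at most $\zeta=C(L,\gamma)(1+1/I)^L$.*

Fix a word $w$ of length $k+1$, where $k\le d<K$. By Lemma 4, we may replace the factor $Z$ in $\mathbb ES_w$ by the indicator it estimates.

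For $z,x\ge0$ we have $\bar\Phi(z+x)\le e^{-zx}\bar\Phi(z)$. Hence, given the past and the label $y_t=y$, and writing $\rho=\langle v_b,v_y\rangle/I\in[0,1]$,

$$\Pr(X_t^b\ge I+h)\le pe^{-(1-\rho)h},\qquad \Pr(X_t^b\le-h')\le p'e^{-\rho h'}.\tag{3}$$

The first bound is an equality for $y=b$, and the second for $y=0$.

**If $w$ is a subsequence of the true plan,** fix an embedding. Let $t_i$ be the first step of its $i$-th subtask, and let $t_i'$ be the first pause step after that subtask. Each of these times is determined before its action is drawn. Successive conditioning gives

$$\mathbb ES_w\ge(pp')^k.$$

**If $w$ is not a subsequence,** call an alarm $(t,t')$ for $b$ *genuine* if $y_t=b$ and $y_{t'}\ne b$, and *false* otherwise. A tuple with $k$ genuine alarms and $y_{t_{k+1}}=w_{k+1}$ would embed $w$ in the plan. So every contributing tuple contains a false alarm.

At most $KD$ steps are not pauses. Also $He^{-h}\le e^{-h'}$ and $e^{-\gamma h}\le e^{-h'}$. Condition on any history. By (3), the expected number of later alarms for $b$ is at most

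$$Dp'\cdot p\,(KD+He^{-h})\le3KD^2pp',$$

and the expected number of later false alarms is at most

$$Dp'\cdot p\,(KDe^{-\gamma h}+He^{-h})+Dp'e^{-h'}\cdot KDp\le3KD^2e^{-h'}pp'.$$

There are at most $KD$ choices for the last time. Summing over which alarm is false, and conditioning backwards in time, gives

$$\mathbb ES_w\le kKD\,(3KD^2)^ke^{-h'}(pp')^k\le\tfrac19(pp')^k.$$

**Number of demonstrations.** The sum $S_w$ has at most $H^{2k+1}$ terms. By (3), each has second moment at most $\zeta(pp')^k$. Therefore $\mathbb ES_w^2\le H^{4k+2}\zeta(pp')^k$.

By Chebyshev's inequality, $H^{O(1)}(pp')^{-d}$ demonstrations make all declarations correct with probability at least $2/3$. The true plan is then the only candidate that agrees with them. Gaussian tail estimates give

$$\log\frac1{pp'}\le\frac{h^2+h'^2}{2I}+O(\log H),$$

and $\log H=o(\log^2H/I)$.

If $D=H^{o(1)}$, then $h'=o(\log H)$ and $h=(1+o(1))\log H$. This proves the upper bound in (1). For any $D\le H$, both thresholds are $O(\log H)$, which proves the bound without a cap.

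### A.2 Lower Bound

It suffices to prove (2). If two laws lie within $\delta$ of a common law, then $n$ samples distinguish them with average success probability at most $1/2+n\delta$. Taking $k=d$ gives the lower bound in (1). For $d=0$ that bound is trivial.

**Windows.** Fix an integer $G\ge1$, and put

$$D_0=4G+1,\qquad B=\exp\big(I/2+\sqrt{2I\log(2D_0)}\big).$$

A *window* consists of $R$ *slots* of $D_0+1$ steps each. Let $P_0$ be the law of a window of pauses, started from the current state. Densities below are relative to $P_0$, so the transition kernel cancels.

Fix $b$. The one-step likelihood ratios $\Lambda_t=\exp(X_t^b-I/2)$ are i.i.d. with mean one under $P_0$, whatever the dynamics. In slot $i$:

- let $M_{i,t}$ be the product of the first $t$ ratios;
- let $\tau_i$ be the first step whose ratio exceeds $B$, truncated at $D_0$;
- put $M_i=M_{i,\tau_i}$.

Then $\bar M_b=R^{-1}\sum_iM_i$ is a probability density. Its law $V_b$ arises by running $b$ for the first $\tau_i$ steps of a uniformly chosen slot $i$.

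**Lemma 5 (attenuation).** *Under Assumption 1, for every $\alpha\in[1/G,1]$ there is a rule for one window whose law is exactly*

$$(1-\alpha)P_0+\alpha V_b.$$

*It performs $b$ at most once, for at most $D_0$ steps followed by a pause. It fails to perform $b$ with probability at most $\exp(-R/(8B^{2D_0}))$.*

**Parameters.** Fix $\varepsilon\in(0,1/4)$, and set

$$\kappa=\frac{4^{-K}}{6K},\quad G=\frac{3K}{\kappa^2},\quad \eta=\frac1{8K},\quad A_r=\frac\kappa2\,2^{-|r|},$$

$$T=\lceil H^\varepsilon\rceil,\quad R=\lceil H^{1-2\varepsilon}\rceil,\quad \Gamma=H^{1-3\varepsilon}.$$

Then $D_0$ depends only on $K$, and $B^{D_0}=H^{o(1)}$.

Split $\bar M_b=M_b^{\rm lo}+M_b^{\rm hi}$ according to whether each $M_i$ is at most $\Gamma$ or larger. We have $M_i\le B^{D_0}\Lambda_{\tau_i}$, and $\log\Lambda_t\sim\mathcal N(I/2,I)$ while $b$ is running. A change of measure and a union bound over $D_0$ steps give

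$$p_*:=\max_b\mathbb E_0M_b^{\rm hi}\le\exp\Big(-\big((1-3\varepsilon)^2-o(1)\big)\frac{\log^2H}{2I}\Big).\tag{4}$$

For large $H$, Chernoff's bound gives

$$P_0\big(|M_b^{\rm lo}-1|>\eta\big)\le2\exp\big(-R\eta^2/(12\Gamma)\big).\tag{5}$$

**The common law.** We define a process that generates a trajectory together with hidden *flags*, each of which is an instruction. Let $w$ be the word of flags so far, initially empty. Put

$$\Sigma_w=\{b: wb\text{ is a subsequence of }c\}.$$

A *phase* consists of rounds $r=-T,\dots,T-1$, with one window per round. In round $r$, the joint density of the window and flag $b\in\Sigma_w$ is $A_rM_b^{\rm hi}$. The joint density of the window and no flag is

$$Y=1+A_r\sum_{b\in\Sigma_w}(M_b^{\rm lo}-1).\tag{6}$$

These densities are nonnegative and have total integral one.

A flag is appended to $w$ and starts a new phase. The process stops, and pauses until time $H$, in any of three cases:

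1. The $k$-th flag occurs.
2. An unflagged round has $|M_b^{\rm lo}-1|>\eta$ for some $b\in\Sigma_w$.
3. A phase ends without a flag.

While the process runs we have $|w|<k$, so its law depends on $c$ only through $\mathrm{Sub}_k(c)$. It stops within $2kTR(D_0+1)=o(H)$ steps. Since $K\sum_rA_r\le1$, each phase produces a flag with conditional probability at most $p_*$. Case 1 therefore has probability at most $p_*^k$.

**An ideal demonstrator.** We now generate exactly this law while keeping a pointer $J$ to the number of completed subtasks of $c$.

Let $j_w$ be the last position of the leftmost embedding of $w$ in $c$, with $j_w=0$ for the empty word. We maintain the following condition at the start of each phase. Given the trajectory and the flags, the law $\nu$ of $J$ is supported on $[j_w,|c|]$, and $\nu(j_w)\ge1/K$. This holds initially.

Let $\theta(z)=1/(1+2^{-z})$. For $j_w\le j\le|c|$, define the targets

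$$F_j^r=\nu(J<j)\,\theta(2j-r).$$

The elementary bounds $2^{-|z|}/6\le\theta(z)-\theta(z-1)\le2^{-|z|}$ imply, for $j>j_w$,

$$2A_r\le F_j^r-F_j^{r+1}\le2A_r/\kappa^2,\qquad F_j^{r+1}-F_{j-1}^r\ge2A_r.\tag{7}$$

Write $F_j=\Pr(J<j\mid\text{trajectory and flags})$. At the start of a phase, resample $J$ so that $F_j=F_j^{-T}$. Under the quantile coupling, this changes $J$ with probability at most $K2^{-T}$. We show by induction that, before round $r$,

$$|F_j-F_j^r|\le A_r.\tag{8}$$

For $j>j_w$, let $n_j$ count the occurrences of the instruction $c_j$ after position $j_w$. Put

$$f_j=F_j-F_j^{r+1},\qquad \alpha_j=\frac{A_r}{n_jf_j}.$$

By (7) and (8), we have $A_r\le f_j\le3A_r/\kappa^2$ and $f_j\le F_j-F_{j-1}$. In particular, $\alpha_j\in[1/G,1]$.

If $J=j-1$, the demonstrator does the following with probability $f_j/(F_j-F_{j-1})$. It applies Lemma 5 to $c_j$ with parameter $\alpha_j$, sets $J=j$, and privately raises flag $c_j$ with probability

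$$\frac{\alpha_jM^{\rm hi}_{c_j}}{1-\alpha_j+\alpha_j\bar M_{c_j}}.$$

In all other cases it pauses for the window.

The joint density of the window, a flag and $J=j$ is $f_j\alpha_jM_{c_j}^{\rm hi}=A_rM^{\rm hi}_{c_j}/n_j$. Summing over the occurrences of $b$ gives $A_rM_b^{\rm hi}$, as required. Given flag $b$, the pointer is uniform on the occurrences of $b$ after $j_w$. The first of these is $j_{wb}$, so the next phase starts in the required condition.

The density with no flag is exactly (6). In that case Bayes' rule gives

$$F_j^{\rm new}=\frac1Y\Big(F_j^{r+1}+\sum_{j_w<i<j}\frac{A_r}{n_i}\,(M^{\rm lo}_{c_i}-1)\Big).$$

Unless case 2 stops the process, both the sum and $Y-1$ have absolute value at most $KA_r\eta=A_r/8$. Thus $|F_j^{\rm new}-F_j^{r+1}|\le A_r/2\le A_{r+1}$, which proves (8).

**A valid switching rule.** The real demonstrator follows the ideal one until the first of these events:

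- resampling changes $J$;
- Lemma 5 fails to perform its subtask;
- case 1 or case 2 occurs;
- case 3 occurs with $J<|c|$.

It then finishes its remaining subtasks within $2K$ steps and pauses. This rule is always valid, and its law differs from the common law by at most the probability of these events.

Case 1 contributes at most $p_*^k$. Case 2 is bounded using (5) and $Y\le1+\Gamma$. By (8), an unfinished case 3 has probability at most $2^{2K+1-T}$ per phase. Together with the resampling bound and Lemma 5, all events other than case 1 have total probability at most $\exp(-H^{\varepsilon/2})$ for large $H$. This is negligible because $\log^2H/I=H^{o(1)}$.

Applying (4) and letting $\varepsilon\to0$ proves (2). ∎

### A.3 Proofs of the Lemmas

**Proof of Lemma 4.** At the current state, define the polynomial

$$Q_y(u)=\prod_{y'\ne y}\frac{\langle u-v_{y'},v_y-v_{y'}\rangle}{\|v_y-v_{y'}\|^2},$$

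so that $Q_y(v_{y'})=\mathbf 1\{y'=y\}$. Let $u_t=(a_t-\pi(s_t,0))/\sigma$, and put $Z_t^y=\mathbb E_\xi Q_y(u_t+\mathrm i\xi)$ for a standard Gaussian vector $\xi$. This quantity is real by symmetry.

For independent standard Gaussians $\xi,\xi'$, every nonconstant monomial in the coordinates of $\xi'+\mathrm i\xi$ has mean zero. So $Z_t^y$ has conditional mean $Q_y(v_{y_t})$. All squared distances between distinct $v$'s lie in $[\gamma I,4I]$. Each of the $L$ factors therefore has $L^{2L}$ norm at most $C(L,\gamma)\sqrt{1+1/I}$. Jensen's and Hölder's inequalities give the second moment bound. ∎

**Proof of Lemma 5.** Define the *weight* of a private status as its conditional probability given the observed history, times the density of that history. A pause step leaves a weight unchanged. A step under $b$ multiplies it by $\Lambda_t$. The weights sum to the density of the history, and the demonstrator can compute them.

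With probability $\alpha$, the demonstrator commits to starting $b$ at the beginning of a uniformly chosen slot. Otherwise it is *waiting*. The waiting weight $x$ is thus initially $1-\alpha$.

We keep the weight of being *active* just before step $t\le\tau_i$ of slot $i$ equal to

$$g=\frac\alpha R\,M_{i,t-1}.$$

For $t=1$, this is the weight committed to that slot. For $2\le t\le\tau_i$, it is the active weight left by the previous action. Before such a step, let $e=\min(x,g)$. A waiting demonstrator starts $b$ with probability $e/x$, and an already active one stops for good with probability $e/g$. If $x=0$, nothing changes. This exchange preserves the active weight and reduces $x$ by $e$. After step $\tau_i$, any active demonstrator stops for good.

The total weight changes only when an action is drawn, by $(\alpha/R)(M_{i,t}-M_{i,t-1})$. These changes telescope, so the final density is $1-\alpha+\alpha\bar M_b$. The subtask is performed at most once and lasts at most $D_0$ steps. The last step of every slot is a pause.

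The final waiting weight is $(1-\alpha-\alpha\bar O)_+$, where $\bar O$ is the average over slots of

$$O_i=\sum_{t=1}^{D_0-1}M_{i,t}\,\mathbf 1\{\tau_i>t\}.$$

This weight is at most one and vanishes when $\bar O\ge G$. The failure probability is therefore at most $P_0(\bar O<G)$.

Let $\beta=\mathbb E_0[\Lambda\mathbf 1\{\Lambda\le B\}]$. This is the probability that $\Lambda\le B$ under instruction $b$, so $\beta\ge1-1/(2D_0)$. Hence

$$\mathbb E_0O_i=\sum_{t=1}^{4G}\beta^t\ge2G.$$

Under $P_0$, the $O_i$ are independent and lie in $[0,4GB^{D_0}]$. Hoeffding's inequality gives $P_0(\bar O<G)\le\exp(-R/(8B^{2D_0}))$. ∎

**Remark (opposite directions).** Suppose that $D_0\le D\le H^{o(1)}$ and that pauses between subtasks must last at least $D$ steps. Then (1) holds without the nonnegativity in Assumption 2, which admits pairs such as "move left" and "move right".

For the upper bound, drop the second test of each alarm and require $t_{i+1}\ge t_i+D$. Two active steps this far apart belong to different subtasks. The first inequality in (3) also holds for $\rho<0$, so the same calculation applies with $p^k$ in place of $(pp')^k$. For the lower bound, add $D$ pause steps to every slot and after every subtask of the fallback schedule.

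## Appendix B: Proof of Theorem 2

### B.1 Any Noise Level

Set

$$T'=T+2,\quad q=\frac{2^{-3W-10}}W,\quad G=\frac{3W2^{3W}}q,\quad R=\lceil8B^{2D_0}T'\rceil,$$

with $D_0$ and $B$ as in A.2. We use a common suffix of length $S=10WT'$. We may assume $K>S$, since otherwise the family has only one plan.

After each use of Lemma 5, privately declare the window *visible* with probability $\alpha\bar M_b/(1-\alpha+\alpha\bar M_b)$. The resulting joint law is that of tossing a coin of bias $\alpha$, then drawing the window from $V_b$ if it is visible and from $P_0$ otherwise. As before, we first describe an ideal process in which every use of the lemma advances the pointer.

**An epoch whose law does not depend on the plan.** Suppose $j$ subtasks are complete. Choose any integer $\ell\in[W,3W]$ with $j+\ell\le K$, and draw $U\in\mathbb Z$ from $\omega(u)=2^{-|u|}/3$. For $i=1,\dots,\ell$, perform subtask $j+i$ in window $U+i$, stopping after the first visible one. Pause in all other windows.

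Let $n_i$ count the occurrences of $c_{j+i}$ among these $\ell$ subtasks. Use the parameters

$$e_i=\frac q{n_i}\cdot\frac{\omega(U+i)}{\omega(U)},\qquad \alpha_i=\frac{e_i}{1-\sum_{i'<i}e_{i'}}.$$

We have $e_i\ge1/G$ and $\sum_ie_i\le1/2$, so $\alpha_i\in[1/G,1]$.

Given $U$, subtask $j+i$ is the visible one with probability $e_i$. So it is visible in window $u$ with probability $q\omega(u)/n_i$. Define the epoch's *report* as the instruction and window of its visible subtask, or as empty if there is none. By richness, each report $(b,u)$ has probability exactly $q\omega(u)$, whatever $c$, $j$ and $\ell$ are.

Reports are therefore i.i.d., and are nonempty with probability $Lq\le2^{-10}$. After an empty report, the pointer advances by $\ell$. After report $(b,u)$, it is uniform on the occurrences of $b$ among the $\ell$ subtasks.

Each real epoch contains only the windows $-T',\dots,T'+3W$. In the ideal process, any attempt outside this range is just a coin toss and takes no time. Given the reports and pointers, the trajectory during the epochs is then drawn from a kernel that depends only on the reports.

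**Finishing together.** Fix one plan $c^\circ$ of the family as the *leader*. It runs epochs with $\ell=2W$ until its pointer $j^\circ$ exceeds $K-3W$, which takes at most $K$ epochs. It then performs each remaining subtask for one step, with one pause step after each, and pauses until time $H$. Its ideal trajectory law is our common law.

A demonstrator with another plan privately simulates $j^\circ$ from its own reports, using the conditional pointer law above. It chooses

$$\ell=2W+\max\{-W,\min\{W,\,j^\circ-j\}\}.$$

Once $j=j^\circ\ge K-S$ at an epoch boundary, it identifies the two pointers and follows the leader's rule. The remaining plans agree at that point. Throughout, the reports and $j^\circ$ have the same joint law as they do for the leader.

The gap $|j-j^\circ|$ starts at zero. An empty report reduces it by $W$ or to zero. A nonempty report increases it by at most $3W$. So if it leaves zero and stays positive for $T'$ epochs, more than $T'/4$ of those reports are nonempty. The probability that this happens anywhere is at most

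$$K\,2^{T'}(2^{-10})^{T'/4}\le K2^{-T'}.$$

Otherwise the gap stays at most $3WT'$, and the pointers merge within $T'$ epochs after $j^\circ$ reaches $K-S$. Until then, both are at most

$$K-S+2W(T'+1)+3WT'\le K-3W,$$

so all required epochs are possible.

The real rule follows this process unless the gap event occurs, some $|U|$ exceeds $T'$, or Lemma 5 fails. In those cases it finishes within $2K$ steps and pauses. The total probability of these events is at most $3K2^{-T'}\le K2^{-T}$. The time used is at most

$$K(2T'+3W+1)R(D_0+1)+2K\le CKT^2.\qquad∎$$

### B.2 No Pauses

We slide a probability distribution along the plan, keeping equal mass on every instruction. Feedback makes this distribution the observer's posterior.

**The sliding distribution.** Extend $c$ to all integer positions by a fixed cyclic listing of $\mathcal L$ on each side. The extension is $2W$-rich. Label the real interval $[j,j+1)$ by $c_j$, and let $\mu_b(x,z)$ be the length of the part of $[x,z]$ labelled $b$. Every interval of length $m/2=2W+1$ contains length at least one of each label.

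For $z\in[\varphi,\varphi+m]$, define

$$F_\varphi(z)=\frac1L\sum_{b\in\mathcal L}\frac{\mu_b(\varphi,z)}{\mu_b(\varphi,\varphi+m)}.$$

This distribution function gives mass $1/L$ to each label. Its density lies in $[1/(Lm),1/L]$.

Let $b_-$ and $b_+$ be the labels at $\varphi$ and $\varphi+m$. For $z$ in the interior of the interval and almost every $\varphi$,

$$-\partial_\varphi F_\varphi(z)=\frac1L\left[\frac{\mu_{b_-}(z,\varphi+m)}{\mu_{b_-}(\varphi,\varphi+m)^2}+\frac{\mu_{b_+}(\varphi,z)}{\mu_{b_+}(\varphi,\varphi+m)^2}\right].$$

One of the two intervals cut off by $z$ has length at least $m/2$. So this derivative lies in $[1/(Lm^2),2/L]$. It follows that, for $u\in(0,1)$, the quantile $z(\varphi,u)=F_\varphi^{-1}(u)$ increases in $\varphi$ at a rate between $1/m^2$ and $2m$. It is also $Lm$-Lipschitz in $u$.

**The switching rule.** Put $\varphi_t=1-m+(t-1)/(4m)$ and $\eta=1/(8Lm^4)$. The demonstrator holds a private variable $U_t$, with $U_1$ uniform on $(0,1)$. At time $t$ it performs subtask number $\lfloor z(\varphi_t,U_t)\rfloor$, clipped to $[1,K]$.

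Let $y_t(u)$ be the instruction used when $U_t=u$, and let $\lambda_b$ be the likelihood of $a_t$ under $b$. If $\max_b\lambda_b\le(1+\eta)\min_b\lambda_b$, update

$$U_{t+1}=\frac{\int_0^{U_t}\lambda_{y_t(u)}\,du}{\int_0^1\lambda_{y_t(u)}\,du}.\tag{9}$$

Otherwise leave $U_t$ unchanged.

In both cases $|U_{t+1}-U_t|\le\eta$. Each increment of $z(\varphi_t,U_t)$ therefore lies in

$$\Big[\frac1{4m^3}-Lm\eta,\ \frac12+Lm\eta\Big]\subset\Big[\frac1{8m^3},\,1\Big).$$

This quantity starts in $(1-m,1)$ and ends in $(K,K+m)$. So the rule performs every subtask in order, each for $O(m^4)$ steps.

**Its law.** Consider the ideal process that always applies (9). This update evaluates the posterior distribution function of $U_t$ at $U_t$. By induction, $U_t$ is uniform given the observed past. The next action thus has conditional law

$$\sum_b q_t(b)\,\mathcal N(\pi(s_t,b),\sigma^2\mathrm{Id}),\qquad q_t(b)=\big|\{u:y_t(u)=b\}\big|.$$

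If $[\varphi_t,\varphi_t+m]\subset[1,K+1]$, then $q_t(b)=1/L$. Otherwise $q_t$ depends only on the first or last $m$ subtasks. The ideal trajectory law is therefore the same for all plans in the family.

The real and ideal processes agree until an update is skipped. This requires $|X_t^b|>\eta/4$ for some $t$ and $b$. For $I\le\eta/8$, its probability is at most $2LH\exp(-\eta^2/(128I))$. For larger $I$, the claimed bound is trivial once $C$ is large enough.

Only this last estimate used Gaussian noise. If all likelihood ratios between instructions are at most $1+\eta$, no update is skipped, and the laws coincide exactly. ∎

## Appendix C: Proof of Proposition 3

**(i)** A subtask with instruction $b$ ends at time $t$ exactly when $y_t=b$ and $y_{t+1}\ne b$, where $y_{H+1}=0$. The number of embeddings of a word of length $k$ is therefore a sum of at most $H^k$ indicators, each depending on the labels at no more than $2k$ distinct times.

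Estimate each such indicator $f(y_{t_1},\dots,y_{t_s})$ by

$$\sum_{b_1,\dots,b_s\in\mathcal L\cup\{0\}}f(b_1,\dots,b_s)\prod_{i=1}^sZ_{t_i}^{b_i}.$$

Condition on the schedule, which is drawn in advance. Lemma 4 and successive conditioning show that this estimate is unbiased. The resulting estimate of the count has second moment at most $(H(L+1)^2\zeta)^{2k}$. The two counts differ by at least one, so Chebyshev's inequality proves the claim.

**(ii)** Average $X_t^b$ over the first steps of subtask $j$ in the $n$ demonstrations. The result is a signal term plus $\mathcal N(0,I/n)$ noise. The signal equals $I$ if $b=c_j$ and is at most $(1-\gamma)I$ otherwise. Thresholding at $(1-\gamma/2)I$ recovers every $c_j$, except with probability at most $KL\exp(-n\gamma^2I/8)$.

**(iii)** Apply the same threshold at every step of one demonstration. This recovers $y_{1:H}$, and hence the plan, except with probability at most $HL\exp(-\gamma^2I/8)$. ∎
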